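# When Does a Semiparametric Model Have a Consistent Specification Test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Series-based specification tests for semiparametric conditional mean models assume that the unknown functions can be approximated at some rate. This paper shows that such an assumption is necessary as well as sufficient when the regressor density and the error distribution are unknown. A consistent test with correct pointwise asymptotic level exists if and only if the null class lies in a countable union of compact sets. In particular, partially linear, additive, varying coefficient, and single index models have no consistent test if their unknown functions are only assumed continuous. Power against alternatives that shrink at a polynomial rate is possible if and only if an entropy dimension of the null class is finite. For the first three models with Hölder functions, which $m$ series terms approximate with error $m^{-\alpha}$, the best exponent is $\min\{1/2,2\alpha\}$. It is attained by a heteroskedasticity robust Lagrange Multiplier (LM) type test that uses about $n^2$ series terms.

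## 1 Introduction

Empirical researchers turn to semiparametric models to avoid functional form assumptions that they cannot defend, and they use specification tests to check the assumptions that remain. The tests, however, come with assumptions of their own. They require the unknown functions, and often the distribution of the regressors, to be smooth. A rejection may then mean only that a function which was supposed to be unrestricted is too rough. It is natural to ask how much of this smoothness a better test could dispense with.

I answer this question for an essentially arbitrary class of null regression functions, when the regressor density is only known to be bounded above and away from zero. There are three main results.

First, a consistent test exists if and only if the functions in the null class share some rate of series approximation, however slow. Continuity is not enough. With continuous unknown functions, every consistent test rejects a generic true null with probability tending to one along a subsequence of sample sizes.

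Second, the size of the null class limits local power. If its entropy dimension is $D$, no test detects all alternatives at distance $n^{-\gamma}$ with $\gamma>2/D$, while every alternative with $\gamma<1/(2+D)$ can be detected. The obstruction comes from a finite sample bound that requires no structure: any class whose metric entropy at scale $\epsilon$ is somewhat larger than $n^2$ can imitate a whole band of regression functions of width proportional to $\epsilon$.

Third, for the usual smoothness classes in models that are linear in the unknown functions, the exact exponent is $\min\{1/2,2\alpha\}$, where $\alpha$ is the ratio of smoothness to dimension. When $\alpha>1/4$, one test is valid for every regressor density and has power against $n^{-1/2}$ alternatives at sufficiently smooth ones.

The starting point is Korolev (2019). He shows that the projection property of series estimators removes the estimation variance from a robust LM statistic, so that only the approximation bias has to be controlled. He emphasizes that this widens the class of admissible unknown functions. His rate conditions imply $\alpha>1/2$, and $\alpha>5/4$ when the number of null terms is at most proportional to the number of restrictions. Fan and Li (1996), Li, Hsiao and Zinn (2003), Breunig and Chen (2024), Lundborg et al. (2024), and Escanciano (2026) likewise give sufficient conditions, stated as smoothness or as convergence rates. The present paper determines how wide the class can be for any test.

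A second line of work concerns impossibility. Ritov and Bickel (1990) and Robins and Ritov (1997) show how rough nuisance functions defeat semiparametric estimators. Shah and Peters (2020) prove that conditional independence cannot be tested with uniform size control. Le Cam and Schwartz (1960) and Dembo and Peres (1994) give abstract topological criteria for consistent estimation and testing. Boeken et al. (2026) use such a criterion to rule out consistent finite-precision tests of conditional independence. My use of weak limits and Baire category comes from this literature. The contribution here is a necessary and sufficient condition on the regression class alone, which is the same in all the standard models.

Minimax lower bounds under rough designs are available for particular smoothness classes (Robins et al., 2009; Aronow and Lopatto, 2026), and for the worst class of a given complexity (Gu et al., 2026; Hu and Simchi-Levi, 2026). Mou, Wainwright and Bartlett (2022) treat classes that satisfy a shattering condition, with a known propensity score. My bound holds for each class separately, without convexity or product structure, and it applies to tests that are only pointwise valid. Its proof adapts the conditioning, or "pinning," argument of Montanari (2008) and Raghavendra and Tan (2012).

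On the constructive side, Hirshberg and Wager (2021) obtain root-$n$ inference without design smoothness for Donsker classes, which for Hölder functions means $\alpha>1/2$. My test goes below this threshold by adding a bias bound to the critical value, as in Armstrong and Kolesár (2018). The bound is estimated by $U$-statistics with more terms than observations, a device found in Laurent (1996) and Robins et al. (2008). Liu, Mukherjee and Robins (2020) use related statistics to detect bias.

Section 2 lists the leading examples, and Section 3 sets out the framework and two test statistics. Section 4 contains the results, and Section 5 closes with open questions. All proofs are in the Appendix.

## 2 Motivating Examples

Yatchew and No (2001) model log gasoline demand as linear in log price and log income, plus an unknown function of age. This is a *partially linear* model,
$$g(x)=x_1'\beta+h(x_2).$$
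Korolev (2019) tests it and does not reject it. Economic theory says nothing about the smoothness of the age profile $h$, so one would like the test to assume as little about it as possible.

The same issue arises in the *additive* model $\sum_{j=1}^d h_j(x_j)$, the *varying coefficient* model $h_0(x_2)+x_1'h_1(x_2)$, and the *single index* model $h(x'\beta)$ with $|\beta|=1$. In each case there are $d\ge2$ regressors. The general results also cover exclusion restrictions, and shape restrictions such as demand that slopes downward in price.

## 3 The Model and Specification Tests

### 3.1 The Model and Null Hypothesis

The regressors take values in $\mathcal X=[0,1]^d$. Integrals and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $\mathcal X$. Write
$$Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i]=0 .$$
The density $p$ of $X_i$ is called the design. Throughout, $\operatorname{sign}(0)=1$.

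**Assumption 1.** The observations are i.i.d. Their law belongs to $\mathcal P_B$ for some unknown $B\geq1$, where $\mathcal P_B$ is the set of data generating processes (DGPs) with
$$B^{-1}\le p\le B,\qquad |g|\le B,\qquad E[\varepsilon^2\mid X]\ge B^{-1},\qquad E[\varepsilon^4\mid X]\le B .$$

The *model* is a set $\mathcal M\subset L^1$ of functions of a given form, such as all partially linear functions. The *null class* $\mathcal F\subset\mathcal M$ consists of those for which the test must control size. With $\Delta(g)=\inf_{f\in\mathcal M}\|g-f\|_1$, the hypotheses are
$$H_0: g\in\mathcal F,\qquad H_1:\Delta(g)>0 .$$

The model has to be restrictive, in the sense that it cannot fit every function in a band.

**Assumption 2.** There is $\kappa>0$ such that, for all bounded measurable $g_-\le g_+$, some measurable $g$ with $g_-\le g\le g_+$ has $\Delta(g)\ge\kappa\|g_+-g_-\|_1$.

Lemma A.1 verifies this for all the models of Section 2. The condition on $\mathcal F$ is essentially one of measurability.

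**Assumption 3.** The class $\mathcal F$ is nonempty, each of its members is bounded, and it is analytic in $L^1$. That is, it is a continuous image of a Polish (separable and completely metrizable) space.

Every Borel subset of $L^1$ or of $C(\mathcal X)$ is analytic.

A test is a sequence of measurable functions $\phi_n$ of the sample, with values in $[0,1]$. Its rejection probability is $P^n\phi_n$. It has *pointwise level* $\tau$ if $\limsup_n P^n\phi_n\le\tau$ for every null DGP. It is *consistent* if $P^n\phi_n\to1$ for every alternative DGP. I write $P_{f,p}$ for the DGP with regression function $f$, design $p$, and independent $N(0,1)$ errors.

### 3.2 Series Estimators

Let $n$ be even, dropping an observation if necessary, and put $L=\log n$. Given an orthonormal sequence in $L^2$, let $\Pi_m$ be the projection on its first $m$ terms. Let $\hat g_m$ be the least squares fit of $Y$ on these terms in the first half of the sample, truncated to $[-L,L]$.

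Theorem 11.3 of Györfi et al. (2002) applies whenever $|g|\le L$ and $\operatorname{Var}(Y\mid X)\le L^2$. It bounds the expected squared $L^2(P)$ error of this estimator by a constant times $L^2m(1+\log n)/n$, plus eight times the squared $L^2(P)$ approximation error. Thus, uniformly on $\mathcal P_B$ and for large $n$,
$$E\|\hat g_m-g\|_2^2\le C_B\left(mL^3/n+\|g-\Pi_mg\|_2^2\right).\tag{3.1}$$

### 3.3 Test Statistics

Both statistics are robust LM statistics with a single restriction, computed from observations in the second half of the sample.

**A statistic for any approximation rate.** Fix a complete orthonormal system, with projections $\Pi^c_m$, and a sequence $\delta_m\to0$ of nonnegative numbers. Let $\hat g=\hat g_m$ with $m=\lceil\sqrt n\rceil$. From a fixed $L^2$-dense sequence in $\mathcal F$, let $\tilde f$ be the first element with
$$\|\hat g-\tilde f\|_2\le\inf_{f\in\mathcal F}\|\hat g-f\|_2+1/n .$$
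Put $e_n=n^{-1/5}+\delta_m$. Using $N=\min\{n/2,\lceil1/e_n\rceil\}$ observations from the second half, compute
$$t_n=\frac{\sum_iZ(X_i)\tilde\varepsilon_i}{(\sum_i\tilde\varepsilon_i^2)^{1/2}},\qquad Z=\operatorname{sign}(\hat g-\tilde f),\qquad\tilde\varepsilon_i=Y_i-\tilde f(X_i).\tag{3.2}$$
Learning the direction on a separate subsample is as in Lundborg et al. (2024). The slow growth of $N$ makes the bias negligible.

**A bias adjusted statistic.** The second test is meant for polynomial approximation rates.

**Assumption 4.** The model $\mathcal M$ is a linear space. There are orthonormal $W_1,W_2,\ldots\in\mathcal M$, with projections $\Pi_m$, and a known $\alpha>0$ such that $\|f-\Pi_mf\|_2=O(m^{-\alpha})$ for each $f\in\mathcal F$.

This is an $L^2$ version of Assumption 4 in Korolev (2019). The constant may depend on $f$ and is unknown.

Choose a function $U$ with $|U|\le1$ and $\int Uf=0$ for all $f\in\mathcal M$. It may depend on $n$, provided that $\|U\|_2$ stays bounded away from zero. From the first half of the sample, form any estimate $\hat p$ of the design with values in a fixed interval $[\Lambda^{-1},\Lambda]$. For this test, set
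$$m_0=\lceil n^{1/(1+2\alpha)}\rceil,\qquad\tilde f=\Pi_{m_0}\hat g_{m_0},\qquad Z=U/\hat p,\qquad\tilde\varepsilon_i=Y_i-\tilde f(X_i).$$

If $\hat p=p$, then $Z(X)$ is orthogonal to every $W_l(X)$. A projection can impose such orthogonality in the sample for fewer than $n$ terms. It can, however, be *checked* for many more. Using all $N=n/2$ observations of the second half, let
$$\hat T_m=\frac1{N(N-1)}\sum_{i\ne k}Z(X_i)Z(X_k)\sum_{l\le m}W_l(X_i)W_l(X_k).$$
Let $m_j=2^jm_0$, and let $J$ be the first index with $m_J\ge n^2$. The estimated bias bound is
$$\hat b=L^3\sum_{j=0}^Jm_j^{-\alpha}\left(|\hat T_{m_j}|+\sqrt{m_j}/n\right)^{1/2}.$$
Write $\mathbb E_N$ for the average over the second half, and $z_{1-\tau/2}$ for the standard normal quantile. The test rejects when
$$\frac{\sqrt N\left(|\mathbb E_N[Z\tilde\varepsilon]|-\hat b\right)}{(\mathbb E_N[Z^2\tilde\varepsilon^2])^{1/2}}>z_{1-\tau/2}.\tag{3.3}$$

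## 4 Asymptotic Theory

Assumptions 1–3 are maintained throughout.

### 4.1 Existence of a Consistent Test

**Theorem 1.** *The following statements are equivalent.*

*(a) Some consistent test has $\limsup_nP^n\phi_n<1$ for every null DGP.*

*(b) The class $\mathcal F$ is contained in a countable union of compact subsets of $L^1$.*

*(c) There is a sequence $\delta_m\to0$ such that $\|f-\Pi_m^cf\|_2=O(\delta_m)$ for each $f\in\mathcal F$.*

*(d) For some choice of $\delta_m$, the statistic (3.2) satisfies $t_n\overset d\to N(0,1)$ under every null DGP and $t_n\overset p\to\infty$ under every alternative DGP.*

*Suppose that these statements fail, and let $\tau\in(0,1]$. If a test has $\limsup_nP^n\phi_n<\tau$ for all null DGPs with $N(0,1)$ errors and a continuous design, then $\limsup_nQ^n\phi_n<\tau$ for some fixed alternative $Q$.*

Condition (b) is weak. It holds if the unknown functions are Hölder continuous of some unknown order, with an unknown constant. The next result shows that it cannot be relaxed to continuity, even if power is required only against very regular alternatives.

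Let $\mathcal D$ be the set of continuous designs with $1/2<p<2$. Continuous functions carry the supremum norm.

**Corollary 1.** *Consider the partially linear, additive, varying coefficient, or single index model, with arbitrary continuous unknown functions. Suppose that a test is consistent against every alternative whose regression function and design are polynomials. Then*
$$\limsup_nP_{f,p}^n\phi_n=1$$
*for all null parameters and designs $p\in\mathcal D$ outside a meager set. In particular, this holds on a dense set.*

**Remark 1.** It matters that the design is unknown. Suppose that $p$ is known and $\mathcal M$ is linear. Take a weak-star dense sequence $U_j$ among the functions bounded by one and orthogonal to $\mathcal M$. Then $\sum_j2^{-j}|n^{-1}\sum_iU_j(X_i)Y_i/p(X_i)|$ is $O_p(n^{-1/2})$ for all $g\in\mathcal M$, and it has a positive limit under $H_1$.

### 4.2 Limits on Power against Local Alternatives

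For $\mathcal G\subset L^1$, let $H(\mathcal G,\epsilon)$ be the logarithm of the largest number of its elements with pairwise $L^1$ distances greater than $\epsilon$. The following finite sample result does not involve the model.

**Theorem 2.** *Let $\mathcal G$ be any class of functions bounded by $B\ge1$. Let $p_0\in\mathcal D$, $\eta\in(0,1/2]$, and $\epsilon,\theta\in(0,1]$. Suppose that*
$$H(\mathcal G,\epsilon)\ge520\,\theta^{-2}n^2\log^2(35B/\epsilon).$$
*Then there are bounded functions $g_-\le g_+$ with $\|g_+-g_-\|_1\ge\eta\epsilon/8$ and the following property. Every measurable $g$ between them is the regression function of a DGP $Q$ with design $p_0$ such that*
$$d_{TV}\Big(Q^n,\ \sum_f\pi(f)P^n_{f,p_f}\Big)\le\theta+2e^{-n/4}.$$
*Here $\pi$ is a finitely supported distribution on $\mathcal G$, and $p_f\propto p_0a_f$ with $|a_f-1|\le\eta$. Moreover, $Q\in\mathcal P_{B'}$ for a constant $B'$ that depends only on $B$.*

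For pointwise validity, the relevant measure of size must be stable under countable unions. In analogy with packing dimension, define the order of a class and the *entropy dimension* of $\mathcal F$ by
$$\operatorname{ord}(\mathcal G)=\inf\{a>0:H(\mathcal G,\epsilon)\le\epsilon^{-a}\text{ for all small }\epsilon\},$$
$$D(\mathcal F)=\inf\Big\{\sup_j\operatorname{ord}(\mathcal F_j):\mathcal F=\bigcup_{j=1}^\infty\mathcal F_j\Big\}.$$

Fix $\tau\in(0,1)$. Call $\gamma>0$ *attainable* if the following holds for every $B$ and every sequence $Q_n\in\mathcal P_B$ whose regression functions satisfy $\Delta(g_n)\ge n^{-\gamma}$ for large $n$: some test of pointwise level $\tau$ has $Q_n^n\phi_n\to1$. Let $\gamma^*$ be the supremum of the attainable exponents, or zero if there are none. The test may be tailored to the sequence $Q_n$, so $\gamma^*$ describes the power envelope.

**Theorem 3.** *For every null class,*
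$$\frac1{2+D(\mathcal F)}\le\gamma^*\le\min\Big\{\frac12,\frac2{D(\mathcal F)}\Big\}.$$
*In particular, $\gamma^*>0$ if and only if $D(\mathcal F)<\infty$.*

*If $\gamma$ exceeds the upper bound, there is one sequence $Q_n$ as above against which every test of pointwise level $\tau$ has $\liminf_nQ_n^n\phi_n\le\tau$.*

*For each value of $D(\mathcal F)$ in $(0,\infty)$, each of the two bounds holds with equality for some model and null class.*

### 4.3 Behavior of the Bias Adjusted Test

**Theorem 4.** *Let Assumption 4 hold.*

*(a) The test (3.3) has pointwise level $\tau$. This holds for every $\alpha>0$ and every design, whether or not $\hat p$ is consistent.*

*(b) Fix $U$, the design, and the conditional distribution of the errors, with variance $\sigma^2(x)$. Let $g_n=f+\rho_n\psi$, where $f\in\mathcal F$, $\psi$ is bounded, $\int U\psi\ne0$, and $\rho_n\to0$. Suppose that $\|\hat p-p\|_2=O_p(n^{-1/3})$.*

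*If $\alpha>1/4$ and $\rho_n=c/\sqrt n$, the rejection probability converges to*
$$\Pr\big(|N(\nu,1)|>z_{1-\tau/2}\big),\qquad\nu=\frac{c\int U\psi}{(2\int U^2\sigma^2/p)^{1/2}} .$$
*If $\alpha\le1/4$ and $\rho_nn^{2\alpha}/\log^5n\to\infty$, it converges to one.*

The condition on $\hat p$ holds for standard density estimators if $p$ has $d$ bounded derivatives and takes values in $[\Lambda^{-1},\Lambda]$. It is used only for power.

**Corollary 2.** *Under Assumption 4, $\gamma^*\ge\min\{1/2,2\alpha\}$. Equality holds if $\mathcal F$ contains a compact convex set of order at least $1/\alpha$. In particular, consider the partially linear, additive, or varying coefficient model, where the unknown functions have $d_2$ arguments and range over the Hölder space of smoothness $s>0$. Then*
$$\gamma^*=\min\{1/2,\ 2s/d_2\}.$$

**Remark 2.** The two tests can be combined by also rejecting when the statistic (3.2) exceeds the fourth root of its subsample size. The proof of Theorem 1 shows that this event has vanishing probability under the null and probability tending to one under fixed alternatives. The combined test is therefore consistent, has pointwise level $\tau$, and has at least the local power in Theorem 4.

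### 4.4 Discussion of the Results

All the negative results have the same source. If a null function oscillates on a scale that the sample cannot resolve, the design can put slightly more mass on its peaks in some places and on its troughs in others. The data then appear to come from a different regression function, and the oscillation appears as heteroskedastic noise. The argument relies on the error distribution being unrestricted under the alternative, as it is for a robust test. The null DGPs used in the proofs have homoskedastic normal errors.

The bias condition in Korolev (2019) requires the approximation error $m^{-\alpha}$ to be smaller than the local alternatives. Since a projection needs $m<n$, a condition of that form cannot reach alternatives closer than $n^{-\alpha}$. Corollary 2 shows that the limit for all tests is the approximation error at $m=n^2$, until the parametric rate takes over.

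This does not conflict with the threshold $\alpha=1/2$ that the bounds of Robins et al. (2009) give for related functionals under completely rough designs. Those bounds ask for accuracy at every design. Theorem 4 provides validity at every design, and it gives up power when the statistics $\hat T_m$ indicate that bias is possible.

## 5 Conclusion

With an unknown design, a semiparametric null can be tested consistently exactly when its functions share an approximation rate. It can be tested at a polynomial rate exactly when its entropy dimension is finite. For Hölder classes in the partially linear, additive, and varying coefficient models, the best exponent is $\min\{1/2,2\alpha\}$.

The tests here are built to settle these questions, and I have not studied their finite sample performance. It remains to remove the logarithmic factors when $\alpha\le1/4$, and to find the exact exponent in nonlinear models such as the single index model.

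## Appendix: Proofs and Auxiliary Results

### A.1 Auxiliary Lemmas

The lemmas are proved in Section A.6.

**Lemma A.1.** *Assumption 2 holds with $\kappa=1/3$ in each of the following cases.*

*(i) For each $f\in\mathcal M$ there is a direction such that $f$ is weakly monotone on every segment parallel to it.*

*(ii) Each $f\in\mathcal M$ is a finite sum of integrable functions, each of which omits a coordinate.*

*(iii) $\mathcal M$ is compact in $L^1$.*

Case (ii) covers the additive model, and case (i) covers the other models of Section 2.

Given a family $\mathcal I$ of subsets of $L^1$, call a set *small* if countably many members of $\mathcal I$ cover it. The next lemma is a standard exhaustion argument from descriptive set theory (Kechris, 1995).

**Lemma A.2.** *If $\mathcal F$ is not small, there are $B\geq1$, a nonempty Polish space $G$, and a continuous map $\omega\mapsto f_\omega$ from $G$ to $\mathcal F$ such that $|f_\omega|\le B$ and no nonempty open subset of $G$ has a small image.*

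Let $G$ be any nonempty Polish space with a continuous map $\omega\mapsto f_\omega\in\mathcal F$. Fix a countable base of nonempty open sets in $G$, and a countable dense set of polynomials in $\mathcal D$. A *cell* is a triple $(O,p_0,\eta)$, where $O$ and $p_0$ come from these collections and $\eta\in(0,1/2]$ is rational. The DGPs of the cell are all $P_{f_\omega,p}$ with $\omega\in O$ and $p\propto p_0a$, where $a$ is measurable and $|a-1|\le\eta$. There are countably many cells.

**Lemma A.3.** *Suppose that $\limsup_nP^n_{f_\omega,p}\phi_n<\tau$ on a nonmeager subset of $G\times\mathcal D$, for example on the whole space. Then there are a cell and an integer $k$ such that $P^n\phi_n\le\tau-1/k$ for all $n\ge k$ and all DGPs $P$ of the cell.*

**Lemma A.4.** *Let $|f_k|\le B$. Suppose that, for uniform $X$, the law of $(X,f_k(X))$ converges weakly to $dx\,\nu_x(dt)$. Let $\bar f(x)$ and $v(x)$ be the mean and variance of $\nu_x$. Then $\|f_k-\bar f\|_2^2\to\int v$.*

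*Moreover, let $p_0\in\mathcal D$, $\eta\in(0,1/2]$, and let $u$ be measurable with $|u|\le1$. There are a DGP $Q$ with design $p_0$ and regression function $\bar f+\eta uv/(2B)$, and designs $p_k\propto p_0a_k$ with $|a_k-1|\le\eta$, such that for every $n$ and every $\phi_n$,*
$$P^n_{f_k,p_k}\phi_n\to Q^n\phi_n\quad\text{as }k\to\infty .$$

**Lemma A.5.** *Fix $\gamma>0$ and $B'$. Suppose that for each cell there are infinitely many $n$, and DGPs $Q_n\in\mathcal P_{B'}$ with $\Delta(g_n)\ge n^{-\gamma}$, along which the total variation distance from $Q_n^n$ to a mixture of laws $P^n$, with $P$ in the cell, tends to zero. Then there is one sequence, in some $\mathcal P_B$ and with $\Delta(g_n)\ge n^{-\gamma}$ for large $n$, against which every test of pointwise level $\tau$ has $\liminf_nQ_n^n\phi_n\le\tau$.*

### A.2 Proof of Theorem 1 and Corollary 1

*Step 1: (b) implies (c).* Cover $\mathcal F$ by increasing compact sets $K_j\subset L^1$ whose elements are bounded by $j$. These sets are also compact in $L^2$. Hence $\delta_{j,m}=\sup_{f\in K_j}\|f-\Pi_m^cf\|_2\to0$ as $m\to\infty$. Take $\delta_m=\sum_j2^{-j}\min\{1,\delta_{j,m}\}$.

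*Step 2: (c) implies (d).* Let $E_1$ denote expectation over a new observation, given the first half of the sample. Under the null, (3.1) gives
$$\|\tilde f-g\|_2\le2\|\hat g-g\|_2+1/n=O_p(e_n).$$
Since $N\to\infty$ and $Ne_n^2\to0$, we have $\sum_i(\tilde\varepsilon_i-\varepsilon_i)^2=o_p(1)$. By the Cauchy–Schwarz inequality, the residuals in (3.2) can then be replaced by the errors. As $Z^2=1$, Lyapunov's theorem, applied conditionally on the first half, gives $t_n\overset d\to N(0,1)$.

Under an alternative, completeness of the system and (3.1) give $\|\hat g-g\|_2=o_p(1)$. Also $\|\tilde f\|_2=O_p(1)$, by comparison with a fixed element of $\mathcal F$. Therefore $E_1\tilde\varepsilon^2=O_p(1)$, and
$$E_1[Z\tilde\varepsilon]\ge E_1|g-\tilde f|-2E_1|\hat g-g|\ge\Delta(g)/B-o_p(1).$$
So $t_n/\sqrt N$ is positive and bounded away from zero in probability. This proves (d), which clearly implies (a).

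*Step 3: failure of (b).* Apply Lemma A.2 with $\mathcal I$ the compact sets. Let the test have $\limsup_n P^n\phi_n<\tau$ for all null DGPs with $N(0,1)$ errors and continuous designs. Lemma A.3 gives a cell $(O,p_0,\eta)$ and an integer $k_0$ such that $P^n\phi_n\le\tau-1/k_0$ on the cell for all $n\ge k_0$.

The image of $O$ is not small, so it is not totally bounded. It therefore contains a sequence $f_k$ with no convergent subsequence in $L^1$. Since $\mathcal X\times[-B,B]$ is compact, a subsequence satisfies the hypothesis of Lemma A.4. We have $\int v>0$, because otherwise $f_k\to\bar f$.

By Assumption 2, there is $u$ with $|u|\le1$ and $\Delta(\bar f+\eta uv/(2B))>0$. The corresponding $Q$ in Lemma A.4 is a fixed alternative, and
$$Q^n\phi_n=\lim_kP^n_{f_k,p_k}\phi_n\le\tau-1/k_0\qquad\text{for all }n\ge k_0 .$$
This proves the last claim of the theorem. With $\tau=1$, it shows that (a) implies (b).

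*Step 4: Corollary 1.* Let $G$ be the space of null parameters. If the conclusion fails, Lemma A.3 with $\tau=1$ gives a cell $(O,p_0,\eta)$ on which the rejection probability is eventually bounded away from one. Choose a parameter in $O$ whose unknown functions are polynomials, and call its regression function $f_0$.

In the single index model, let $\ell(x)$ be the index. In the other models, let $\ell(x)$ be a coordinate on which an additive unknown function depends. For small $c>0$, all the functions $f_k=f_0+c\sin(k\ell)$ come from parameters in $O$. By the Riemann–Lebesgue lemma, Lemma A.4 applies with $\nu_x$ the law of $f_0(x)+c\sin\Theta$, where $\Theta$ is uniform on $[0,2\pi]$.

The resulting alternatives have design $p_0$ and regression function $f_0+c'u$, where $c'>0$ is constant. Polynomials bounded by one are $L^1$-dense in $\{|u|\le1\}$. By Assumption 2, some such polynomial gives $\Delta(f_0+c'u)>0$. As in Step 3, the test is not consistent against this alternative, which is a contradiction. ∎

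### A.3 Proof of Theorem 2

Put $\lambda=\log(35B/\epsilon)$, $\delta=\epsilon/16$, and $M=8n$. Let $F$ be uniform on a finite $\epsilon$-separated subset of $\mathcal G$ with log cardinality $H\ge520n^2\lambda^2/\theta^2$.

*Step 1: an auxiliary experiment.* Let $R_f$ be the law of $(X,S,Y)$, where
$$X\sim p_0,\qquad S=s_f(X):=\delta\lfloor f(X)/\delta\rfloor,\qquad Y=f(X)+N(0,1).$$
Given $F$, let $\Xi_1,\Xi_2,\ldots$ be i.i.d. with law $R_F$. Define the conditional mutual informations $I_l=I(F;\Xi_{l+1}\mid\Xi_1,\ldots,\Xi_l)$.

The variable $X$ is independent of $F$, and $S$ takes at most $34B/\epsilon$ values. Comparing the law of $Y$ with $N(S,1)$ gives $I(F;Y\mid X,S)\le\delta^2/2$. Hence $I_0\le\lambda$. By the chain rule and conditional independence,
$$I(\Xi_{l+i};\Xi_{l+1},\ldots,\Xi_{l+i-1}\mid\Xi_1,\ldots,\Xi_l)=I_l-I_{l+i-1}.\tag{A.1}$$
In particular, $I_l$ is nonincreasing.

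*Step 2: choice of $\pi$.* Let $\pi_l$ be the posterior of $F$ after $l$ draws, and put $\bar R_l=\sum_f\pi_l(f)R_f$. Summing (A.1) over $i\le M$ gives
$$E\,\mathrm{KL}\Big(\sum_f\pi_l(f)R_f^M\,\Big\|\,\bar R_l^M\Big)\le M(I_l-I_{l+M}).$$
Let $k=\lceil M\lambda/\theta^2\rceil$. The differences $I_l-I_{l+M}$ for $l=0,M,\ldots,(k-1)M$ sum to at most $\lambda$. Thus the expected divergence is at most $\theta^2$ for some $l\le M^2\lambda/\theta^2$.

For this $l$, we have $I(F;\Xi_1,\ldots,\Xi_l)\le l\lambda\le64n^2\lambda^2/\theta^2$. Fano's inequality gives
$$E\max_f\pi_l(f)\le(l\lambda+\log2)/H\le1/8 .$$
By Markov's inequality, the divergence exceeds $2\theta^2$ with probability at most $1/2$, and $\max_f\pi_l(f)$ exceeds $1/2$ with probability at most $1/4$. Fix a realization $\pi$ for which neither happens, and put $\bar R=\sum_f\pi(f)R_f$. By Pinsker's inequality,
$$d_{TV}\Big(\sum_f\pi(f)R_f^M,\ \bar R^M\Big)\le\theta,\qquad\max_f\pi(f)\le\tfrac12 .\tag{A.2}$$

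*Step 3: the band.* From now on $F\sim\pi$, and $\bar f(x)=EF(x)$. Two independent draws from $\pi$ differ with probability at least $1/2$. So $E\|F-\bar f\|_1\ge\epsilon/4$. Define
$$\chi_f(x)=\operatorname{sign}\big(s_f(x)-\bar f(x)\big),\qquad w(x)=\operatorname{Cov}\big(F(x),\chi_F(x)\big).$$
Since $\chi_F(x)$ is a nondecreasing function of $F(x)$, we have $w\ge0$. Also $(f-\bar f)\chi_f\ge|f-\bar f|-2\delta$, so $\int w\ge\epsilon/8$. Put $g_\pm=\bar f\pm\eta w/2$. Any $g$ in this band equals $\bar f+\eta uw/2$ for some $u$ with $|u|\le1$.

*Step 4: rejection sampling.* Let
$$a_f(x)=1+\tfrac12\eta u(x)\big(\chi_f(x)-E\chi_F(x)\big).$$
Then $|a_f-1|\le\eta$, and $a_f(x)$ depends on $f$ only through $s_f(x)$. Write it as $a(x,s_f(x))$. Given $M$ triples, accept each independently with probability $a(X,S)/2\in[1/4,3/4]$, and report $(Y,X)$ for the first $n$ accepted triples. This procedure does not use $f$. By Hoeffding's inequality, fewer than $n$ triples are accepted with probability at most $e^{-n/4}$.

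Under $R_f$, accepted pairs have law $P_{f,p_f}$ with $p_f\propto p_0a_f$. Let $Q$ be their law under $\bar R$. Since $Ea_F(x)=1$, its design is $p_0$. Given $X=x$, the outcome is $f(x)+N(0,1)$, with $f$ drawn with probabilities $\pi(f)a_f(x)$. Thus $Q\in\mathcal P_{B'}$, and its regression function is
$$E[F(x)a_F(x)]=\bar f(x)+\tfrac12\eta u(x)w(x)=g(x).$$
Applying the procedure to both laws in (A.2) cannot increase their distance. Adding the two failure probabilities completes the proof. ∎

### A.4 Proof of Theorem 3

*Step 1: exponents above $1/2$.* Let $\gamma>1/2$ and $f\in\mathcal F$. Assumption 2 gives $g_n$ with $|g_n-f|\le n^{-\gamma}/\kappa$ and $\Delta(g_n)\ge n^{-\gamma}$. The divergence of $P^n_{g_n,1}$ from $P^n_{f,1}$ is $O(n^{1-2\gamma})$. Hence the limiting power is at most $\tau$.

*Step 2: exponents above $2/D(\mathcal F)$.* Choose $D'$ with $2/\gamma<D'<D(\mathcal F)$. Apply Lemma A.2 with $\mathcal I$ the sets of order at most $D'$. For any cell $(O,p_0,\eta)$, the image $\mathcal G$ of $O$ then satisfies $H(\mathcal G,\epsilon)>\epsilon^{-D'}$ along a sequence $\epsilon\to0$. Apply Theorem 2 with
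$$n=\Big\lfloor\frac{\epsilon^{-D'/2}}{\log^2(1/\epsilon)}\Big\rfloor,\qquad\theta=\frac{\sqrt{520}\,\log(35B/\epsilon)}{\log^2(1/\epsilon)}\to0 .$$
By Assumption 2, the band contains a function $g$ with $\Delta(g)\ge\kappa\eta\epsilon/8$. This exceeds $n^{-\gamma}$ for small $\epsilon$, because $\gamma D'/2>1$. Lemma A.5 now applies.

*Step 3: exponents below $1/(2+D(\mathcal F))$.* Choose $D'>D(\mathcal F)$ with $\gamma<1/(2+D')$, and put $\epsilon_n=n^{-1/(2+D')}$. Write $\mathcal F$ as an increasing union of classes $\mathcal F_j$, bounded by $j$ and of order less than $D'$. Let $j_n\le L$ tend to infinity slowly enough that $\mathcal F_{j_n}$ has an $\epsilon_n$-net $\mathcal N_n\subset\mathcal F_{j_n}$ with $\log|\mathcal N_n|\le\epsilon_n^{-D'}=n\epsilon_n^2$. Given $Q_n\in\mathcal P_B$, reject when
$$\min_{f\in\mathcal N_n}\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)\operatorname{sign}\big(g_n(X_i)-f(X_i)\big)\ge\frac{n^{-\gamma}}{2B}.$$

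Under a fixed null, some $f\in\mathcal N_n$ is eventually within $\epsilon_n$ of the regression function. Its average is $O_p(\epsilon_n+L/\sqrt n)=o_p(n^{-\gamma})$, so the rejection probability tends to zero.

Under $Q_n$, every average has mean at least $n^{-\gamma}/B$. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected largest deviation from the mean is at most
$$C\left\{\frac{\log(2|\mathcal N_n|)}n\,E(|Y|+L)^2\right\}^{1/2}=O(L\epsilon_n)=o(n^{-\gamma}).$$
So the power tends to one.

*Step 4: sharpness.* Corollary 2, whose proof uses only the upper bound above, gives classes that attain that bound. For the lower bound, fix $D\in(0,\infty)$ and put $K_j=\lceil\exp(2^{jD})\rceil$. Let $u_{j,k}$, for $j\ge1$ and $k\le K_j$, be distinct Rademacher functions of the first coordinate. They are independent symmetric signs under Lebesgue measure. On $G=\prod_j\{1,\ldots,K_j\}$, define
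$$f_\omega=\sum_j2^{-j}u_{j,\omega_j},\qquad\mathcal M=\mathcal F=\{f_\omega:\omega\in G\}.$$
This set is compact, so Assumptions 2 and 3 hold. Its order is at most $D$, because the first $j$ coordinates determine $f_\omega$ to within $2^{1-j}$.

Take a cell $(O,p_0,\eta)$ and a point $\omega\in O$. For large $j$, changing coordinate $j$ keeps $\omega$ in $O$. Put $\epsilon=2^{-j}$, $K=K_j$, and $g=f_\omega-\epsilon u_{j,\omega_j}$. For every $\omega'$ we have $\int u_{j,\omega'_j}(f_{\omega'}-g)=\epsilon$. Hence $\Delta(g)\ge\epsilon$.

Let $Q$ have design $p_0$, regression function $g$, and independent errors with law $\frac12N(\epsilon,1)+\frac12N(-\epsilon,1)$. The likelihood ratio of $P_k:=P_{g+\epsilon u_{j,k},p_0}$ with respect to $Q$ is
$$1+u_{j,k}(x)\tanh\big(\epsilon(y-g(x))\big).$$
Under $Q$, the hyperbolic tangent is independent of $X$, with mean zero and variance $c\le2\epsilon^2$. Put $r_{kl}=\int u_{j,k}u_{j,l}p_0$. Bessel's inequality gives $\sum_{k<l}r_{kl}^2\le\|p_0\|_2^2\le2$, so $\sum_{k,l}|r_{kl}|\le3K$. Therefore
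$$\chi^2\Big(K^{-1}\sum_kP_k^n\,\Big\|\,Q^n\Big)=K^{-2}\sum_{k,l}\big\{(1+cr_{kl})^n-1\big\}\le K^{-2}e^{nc}\sum_{k,l}|r_{kl}|\le\frac{3e^{2n\epsilon^2}}K .$$
This tends to zero for $n=\lfloor\epsilon^{-2-D}/4\rfloor$. Lemma A.5 gives $\gamma^*\le1/(2+D)$. Together with Step 3, this forces $D(\mathcal F)=D$ and $\gamma^*=1/(2+D)$. ∎

### A.5 Proof of Theorem 4 and Corollary 2

*Step 1: the $U$-statistics.* Condition on the first half of the sample, and put $A=Zp$. Then $\hat T_m$ has mean $T_m=\|\Pi_mA\|_2^2$. Its kernel has second moment at most $\Lambda^4B^2m$. The conditional mean of the kernel given one argument is $Z\,\Pi_mA$, with second moment at most $\Lambda^2BT_m$. Hence, uniformly on $\mathcal P_B$,
$$\operatorname{Var}(\hat T_m)\le C(T_m/n+m/n^2).$$
The grid has $O(L)$ points. By Chebyshev's inequality and a union bound, with probability $1-O(1/L)$ every $m$ on the grid satisfies
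$$|\hat T_m-T_m|\le L\big(\sqrt{T_m/n}+\sqrt m/n\big)\le T_m/2+L^2\sqrt m/n .\tag{A.3}$$

*Step 2: the centered statistic.* Suppose that $\|g-\tilde f\|_2=o_p(1)$. By (3.1), this holds under the null and under the alternatives in (b). Then
$$\sqrt N(\mathbb E_N-E_1)[Z\tilde\varepsilon]=\sqrt N\,\mathbb E_N[Z\varepsilon]+o_p(1),\qquad\mathbb E_N[Z^2\tilde\varepsilon^2]=E_1[Z^2\varepsilon^2]+o_p(1).$$
The function $Z$ is bounded, and $E_1[Z^2\varepsilon^2]$ is bounded away from zero. Lyapunov's theorem gives
$$\frac{\sqrt N(\mathbb E_N-E_1)[Z\tilde\varepsilon]}{(\mathbb E_N[Z^2\tilde\varepsilon^2])^{1/2}}\overset d\to N(0,1).\tag{A.4}$$

*Step 3: the null.* We have $E_1[Z\tilde\varepsilon]=\int A(g-\tilde f)$. Decompose
$$g-\tilde f=(\Pi_{m_0}g-\tilde f)+\sum_{j=1}^J(\Pi_{m_j}-\Pi_{m_{j-1}})g+(g-\Pi_{m_J}g).$$
The first term lies in the range of $\Pi_{m_0}$ and has norm $O_p(L^{3/2}m_0^{-\alpha})$ by (3.1). The $j$th summand lies in the range of $\Pi_{m_j}$ and has norm $O(m_j^{-\alpha})$, uniformly in $j$. The last term has norm $O(m_J^{-\alpha})$, and $\|A\|_2\le\Lambda B$. Thus
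$$|E_1[Z\tilde\varepsilon]|\le O_p(L^{3/2})\sum_{j=0}^Jm_j^{-\alpha}T_{m_j}^{1/2}+O(m_J^{-\alpha}).$$
By (A.3), $T_m\le2L^2(|\hat T_m|+\sqrt m/n)$. Also $\sqrt{m_J}/n\ge1$. The right side is therefore $O_p(L^{-1/2})\,\hat b$, so $|E_1[Z\tilde\varepsilon]|\le\hat b$ with probability tending to one. With (A.4), this proves (a).

*Step 4: the alternatives.* Since $U$ is orthogonal to $\mathcal M$, we have $\Pi_mA=\Pi_m(A-U)$ and $\int U\tilde f=0$. Also $\|A-U\|_2\le\Lambda\|\hat p-p\|_2$. It follows that
$$\Big|E_1[Z\tilde\varepsilon]-\int Ug_n\Big|\le\Lambda\|\hat p-p\|_2\,\|g_n-\tilde f\|_2 ,\tag{A.5}$$
and, by (A.3),
$$\hat b=O_p(L^5)\Big\{m_0^{-\alpha}\|\hat p-p\|_2+n^{-1/2}\max_{j\le J}m_j^{1/4-\alpha}\Big\}.\tag{A.6}$$
In the setting of (b), (3.1) gives $\|g_n-\tilde f\|_2=O_p(L^{3/2}m_0^{-\alpha}+|\rho_n|)$.

If $\alpha>1/4$, then $\alpha/(1+2\alpha)>1/6$. Both (A.5) and (A.6) are then $o_p(n^{-1/2})$. Since $E_1[Z^2\varepsilon^2]\overset p\to\int U^2\sigma^2/p$ and $N=n/2$, the first claim follows from (A.4).

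If $\alpha\le1/4$, then $\alpha/(1+2\alpha)+1/3\ge2\alpha$. As $m_J<2n^2$, we obtain $\hat b=O_p(L^5n^{-2\alpha})=o_p(\rho_n)$. The bound (A.5) is also $o_p(\rho_n)$, and $\sqrt n\rho_n\to\infty$. The second claim follows.

*Step 5: Corollary 2.* Let $\gamma<\min\{1/2,2\alpha\}$, and let $Q_n\in\mathcal P_B$ have $\Delta(g_n)\ge n^{-\gamma}$. By the Hahn–Banach theorem, there is $U$ orthogonal to $\mathcal M$ with $|U|\le1$ and $\int Ug_n=\Delta(g_n)$.

Fix also a nonzero $U_0$ orthogonal to $\mathcal M$ with $|U_0|\le1$. If $\|U\|_2<\|U_0\|_2/2$, replace $U$ by $(U\pm U_0)/2$, with the sign that makes $\pm\int U_0g_n\ge0$. Then $\|U\|_2\ge\|U_0\|_2/4$ and $\int Ug_n\ge n^{-\gamma}/2$.

Use the test (3.3) with $\hat p$ equal to the design of $Q_n$. It has pointwise level $\tau$ by (a). Under $Q_n$, the bound (A.5) is zero, and (A.6) is $o_p(n^{-\gamma})$. Since $\|\tilde f\|_2\le L$, the sampling error of $\mathbb E_N[Z\tilde\varepsilon]$ is $O_p(L/\sqrt n)$, and the denominator in (3.3) is $O_p(L)$. So the power tends to one.

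Next, let $K\subset\mathcal F$ be compact and convex, and suppose that $\mathcal F=\bigcup_j\mathcal F_j$. By Baire's theorem, the closure of some $\mathcal F_j$ contains a nonempty relatively open subset of $K$. It therefore contains $(1-t)f+tK$ for some $f\in K$ and $t>0$. Closure, translation, and scaling do not change the order. Thus $D(\mathcal F)\ge\operatorname{ord}(K)$, and Theorem 3 gives the matching upper bound.

Finally, for Hölder functions, Assumption 4 holds with orthonormalized polynomials and $\alpha=s/d_2$, by Jackson's theorem. A closed Hölder ball is compact and convex, and its order in $L^1$ is $d_2/s$ (Kolmogorov and Tikhomirov, 1961; Clements, 1963). Hence $D(\mathcal F)=d_2/s$ in these models. ∎

### A.6 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Put $g_0=(g_++g_-)/2$ and $v=(g_+-g_-)/2$, and let $B$ bound $|g_\pm|$. Let $f^*$ be $f$ truncated to $[-B,B]$ in case (i), and $f^*=f$ otherwise. For any $u$ with values $\pm1$,
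$$\|g_0+uv-f\|_1\ge\|g_0+uv-f^*\|_1\ge\|v\|_1+\int ug_0-\int uf^* .$$
It suffices to find such functions $u_k$ with $\int u_kg_0\to0$ and $\sup_{f\in\mathcal M}|\int u_kf^*|\to0$.

In cases (ii) and (iii), take $u_k(x)=\prod_j\operatorname{sign}\sin(2\pi kx_j)$. It is orthogonal to every function that omits a coordinate. Also $\int u_kh\to0$ for each $h\in L^1$, and hence uniformly on compact sets.

In case (i), take $u_k(x)=\operatorname{sign}\sin(k|x|^2)$. Along a line, parametrized by arc length, $|x|^2=t^2+c$. On each side of $t=0$, the sign alternates over intervals of length at most $\sqrt{\pi/k}$, and these lengths decrease after the first. So the integral of $u_k$ over any segment is $O(k^{-1/2})$, uniformly. The second mean value theorem and Fubini's theorem give $\sup_f|\int u_kf^*|=O(Bk^{-1/2})$. The integral of $u_k$ over any box also tends to zero, so $\int u_kg_0\to0$. ∎

**Proof of Lemma A.2.** Take a Polish space that maps continuously onto $\mathcal F$. It is covered by the closed sets $\{\omega:|f_\omega|\le B\}$, $B=1,2,\ldots$. One of them, say $G_1$, has an image that is not small.

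Let $O^*$ be the union of all open subsets of $G_1$ with small images. Countably many of these subsets cover $O^*$, so its image is small. Thus $G=G_1\setminus O^*$ is closed and nonempty. If $O$ is open in $G_1$ and $O\cap G$ has a small image, then so does $O$. In that case $O\subset O^*$, and $O\cap G$ is empty. ∎

**Proof of Lemma A.3.** For uniformly bounded designs, $P_{f,p}$ is continuous in total variation as a function of $(f,p)\in L^1\times L^1$. The sets
$$E_k=\{(\omega,p)\in G\times\mathcal D:P^n_{f_\omega,p}\phi_n\le\tau-1/k\text{ for all }n\ge k\}$$
are therefore closed. Their union is nonmeager by assumption. (The whole space is nonmeager because it is Polish.) So some $E_k$ has an interior point.

Hence there is a cell $(O,p_0,\eta)$ such that $(\omega,p)\in E_k$ whenever $\omega\in O$ and $p\propto p_0a$ with $a$ continuous and $|a-1|\le\eta$. Every measurable $a$ with this bound is an $L^1$ limit of continuous ones with the same bound. For each $n$, the inequality passes to the limit. ∎

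**Proof of Lemma A.4.** The law of $X$ does not depend on $k$. Weak convergence therefore extends to integrands $h_1(x)h_2(t)$ with $h_1$ integrable and $h_2$ continuous. Sums of these are dense in $L^1(\mathcal X;C[-B,B])$. This gives the basic property of Young measures:
$$\int h(x,f_k(x))\,dx\to\iint h(x,t)\,\nu_x(dt)\,dx\tag{A.7}$$
for all bounded $h$ that are measurable in $x$ and continuous in $t$. Taking $h=(t-\bar f(x))^2$ proves the first claim.

Put
$$a(x,t)=1+\eta u(x)\big(t-\bar f(x)\big)/(2B),\qquad a_k(x)=a(x,f_k(x)).$$
Then $|a-1|\le\eta$ and $\int a(x,t)\,\nu_x(dt)=1$. Define $Q$ by drawing $X\sim p_0$, drawing $t$ from $a(X,t)\nu_X(dt)$, and setting $Y=t+N(0,1)$. This DGP satisfies Assumption 1 and has the stated design and regression function.

Let $\varphi$ be the standard normal density. For a measurable set $C$, apply (A.7) to
$$h(x,t)=p_0(x)a(x,t)\int1_C(y,x)\varphi(y-t)\,dy .$$
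Since $\int p_0a_k\to1$, this gives $P_{f_k,p_k}(C)\to Q(C)$. So the $n$-fold products converge on product sets.

All these laws have densities bounded by a constant times $\sup_{|t|\le B}\varphi(y-t)$. Let $\Gamma$ be the finite measure with this density. Linear combinations of indicators of product sets are dense in $L^1(\Gamma^n)$. Convergence therefore extends to every bounded measurable $\phi_n$. ∎
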